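\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Stable}{P_{\textup{stab}}}
\newcommand{\Pack}{P_{\textup{pack}}}
\newcommand{\Part}{P_{\textup{part}}}
\newcommand{\Sync}{P_{\textup{sync}}}
\renewcommand{\emptyset}{\varnothing}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\lea}{\le_A}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\begin{document}

\title{On the undecidability of recognizing faces\\ of independent set polytopes of planar graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
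A.\,N.~Maksimenko proved that no Matsui polytope other than a segment is affinely equivalent to a face of the independent set polytope of any graph. We ask whether statements of this kind can be decided by an algorithm. If all graphs are allowed, they can: a $d$-dimensional face that occurs at all occurs for a graph with at most $2^{d+1}$ vertices. We show that if only planar graphs are allowed, they cannot. It is undecidable whether a 0/1-polytope, given by the list of its vertices, is affinely equivalent to a face of the independent set polytope of some planar graph. The same holds for combinatorial equivalence, and for set packing and set partitioning polytopes with a planar incidence graph. Consequently, the size of the smallest planar graph that produces a given face is not bounded by any computable function of the dimension of the face.
\end{abstract}

The \emph{independent set polytope} of a graph $G=(V,E)$ has the vertex set
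\[
\Stable(G)=\{x\in\{0,1\}^V \mid x_u+x_v\le 1 \text{ for all } uv\in E\}.
\]
For a 0/1-matrix $A$, the 0/1-solutions of $Ax\le\mathbf 1$ and of $Ax=\mathbf 1$ are the vertices of the \emph{packing polytope} $\Pack(A)$ and the \emph{partitioning polytope} $\Part(A)$. We write $X\lea Y$ if the polytope $X$ is affinely equivalent to a face of $Y$, possibly to $Y$ itself.

Maksimenko~\cite{Mak16} showed that these three families have the same faces, and that the regular octahedron is not one of them. In 2017 he excluded in the same way every polytope, except the segment, of Matsui's family with an NP-complete non-adjacency relation~\cite{Mak17,Matsui}. Each of these statements says that $X\lea\Stable(G)$ fails for infinitely many graphs $G$ at once. Can such a statement be checked by an algorithm, given~$X$?

When $G$ ranges over all graphs, a short argument gives a positive answer (Proposition~\ref{prop:all}). One might expect the same for planar graphs. The independent set problem remains NP-complete for them~\cite{GJS}, and Avis and Tiwary~\cite[Section~3.4]{AT} showed that every independent set polytope is a \emph{projection} of a face of $\Stable(G)$ for a planar $G$ of polynomial size. Below we prove that for planar graphs the question is undecidable, for both affine and combinatorial equivalence (Theorem~\ref{thm:main}). The proof is a reduction from Hilbert's tenth problem.

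The closest results we know concern connected regions in the plane. Whether such regions can have a prescribed pattern of pairwise intersections is decidable, and even lies in NP~\cite{SSS}. Eppstein~\cite{Epp} used these patterns to describe the lattices of stable matchings that arise from planar graphs. On the other hand, Kontchakov, Nenov, Pratt-Hartmann and Zakharyaschev~\cite{KNPZ} proved that connectedness constraints on arbitrary Boolean combinations of plane regions are undecidable. Their theorem suggested ours, but we use neither it nor its proof. A face is a more restrictive object: every auxiliary coordinate has to be an affine function on the given polytope. Undecidability has also appeared recently in the classification of planar counting problems~\cite{Count}.

\section{Definitions and conventions}

We put $[n]=\{1,\dots,n\}$, and $\chi(\cdot)$ is $1$ or $0$ according to whether the condition in brackets holds. As in~\cite{Mak17}, a polytope is identified with its vertex set. A \emph{combinatorial equivalence} is a bijection of vertex sets that induces a bijection of faces. We say that $X$ \emph{has a planar host} if $X\lea\Stable(G)$ for some planar graph $G$.

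\begin{proposition}\label{prop:all}
If $X$ has dimension $d$ and $X\lea\Stable(G)$ for some $G$, then this holds for some $G$ with at most $2^{d+1}$ vertices. In particular, the existence of $G$ is decidable for 0/1-polytopes $X$.
\end{proposition}
\begin{proof}
Let $F$ be the face in question. Delete the vertices of $G$ whose coordinates vanish on $F$. Vertices whose coordinates coincide on $F$ are now non-adjacent; merge them to obtain a graph $G'$. Copying coordinates is an injective linear map $\Stable(G')\to\Stable(G)$ whose image contains $F$. The preimage of $F$ is a face affinely equivalent to $F$. Finally, the vertices of $G'$ give distinct 0/1-valued affine functions on $F$, and each of these is determined by its values at $d+1$ affinely independent vertices.
\end{proof}

Merging vertices does not preserve planarity, so this argument says nothing about planar hosts.

For 0/1-vectors $x,y$, let $C(x,y)$ be the set of coordinates in which they differ. We need the following well-known form of Chv\'atal's adjacency criterion~\cite{Chv}; see also~\cite{Kaibel}.

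\begin{property}\label{pr:cube}
The smallest face of $\Stable(G)$ containing vertices $x,y$ is a parallelepiped with centre $(x+y)/2$. Its dimension is the number of components of the subgraph induced by $C(x,y)$.
\end{property}

Indeed, fix the coordinates outside $C(x,y)$ and make all edge inequalities inside $C(x,y)$ tight. The vertices of the resulting face are obtained by choosing $x$ or $y$ independently on each component, and $x,y$ are opposite vertices of it.

\begin{property}\label{pr:par}
Let $\psi$ be a combinatorial equivalence from a polytope $X$ onto a face of $\Stable(G)$. If vertices of $X$ satisfy $x+y=x'+y'$, then $\psi(x)+\psi(y)=\psi(x')+\psi(y')$.
\end{property}

Indeed, the pairs $\{x,y\}$ and $\{x',y'\}$ lie in the same smallest face of $X$. Hence their images lie in the same smallest face of $\Stable(G)$, and both midpoints are its centre. This lets us use pairs with a common midpoint, the tool of~\cite{Mak16,Mak17}, under combinatorial equivalence.

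Next we describe a way to construct planar hosts.

\begin{definition}
A \emph{signal} on a 0/1-polytope $X$ is a map $\varphi$ on its vertex set such that every function $\chi(\varphi(x)=a)$ is the restriction of an affine function. A \emph{network} is a planar multigraph with a signal $\varphi_\alpha$ at each node $\alpha$, in which each edge $\alpha\beta$ \emph{carries} a map on $X$ that is a function of $\varphi_\alpha$ and also a function of $\varphi_\beta$. A \emph{solution} of the network is a choice of values $a_\alpha\in\varphi_\alpha(X)$ such that the two ends of each edge give the same value to the map it carries.
\end{definition}

\begin{lemma}\label{lem:net}
Suppose that every coordinate of $X$ is a function of the signal at some node of a network, and that every solution has the form $(\varphi_\alpha(x))_\alpha$ with $x\in X$. Then $X$ has a planar host.
\end{lemma}
\begin{proof}
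Take a 0/1-variable $z_{\alpha,a}$ for each node $\alpha$ and each $a\in\varphi_\alpha(X)$. Two distinct variables \emph{conflict} if they belong to the same node, or if they belong to the ends of an edge and disagree on it. Solutions correspond to 0/1-vectors satisfying
\begin{equation}\label{eq:net}
z+z'\le1 \text{ for conflicting } z,z', \qquad \sum_a z_{\alpha,a}=1 \text{ for all } \alpha.
\end{equation}
The affine map $z_{\alpha,a}=\chi(\varphi_\alpha(x)=a)$ takes $X$ onto this set. Its inverse is affine, because each coordinate of $X$ is a sum of variables $z_{\alpha,a}$.

Draw a simple curve for each variable, in general position, so that two curves cross exactly when their variables conflict. To do so, thicken the nodes to discs and the edges to strips. The curves of one node cross each other inside its disc. For each conflict along an edge, reserve a separate lane of the strip. The two curves make thin excursions into this lane from opposite ends and cross in the middle.

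Replace each crossing by a wheel: a hub, and a rim cycle with one vertex on each of the four branches. Between consecutive crossings on a curve, join the two rim vertices by a path of length two. A curve without crossings becomes an isolated vertex. The resulting graph $G$ is planar.

Consider the face of $\Stable(G)$ on which the coordinates sum to $1$ on each triangle of each wheel and on each edge of each joining path. Opposite rim vertices then have equal coordinates, and so do the ends of a joining path. Thus all rim vertices on a curve have a common value $z$. The middle vertices on that curve have value $1-z$, and a hub has value $1-z-z'$. So this face is affinely equivalent to the polytope of 0/1-vectors satisfying the inequalities in~\eqref{eq:net}. The inequalities $\sum_a z_{\alpha,a}\le1$ are valid on it, and making them tight gives the required face.
\end{proof}

\section{Synchronization polytopes}

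Let $\Gamma$ be the graph of the octagonal bipyramid: a cycle of length $8$ and two non-adjacent \emph{poles} joined to every vertex of the cycle. It is a 3-connected triangulation of the sphere. By Whitney's theorem~\cite{Whitney}, its embedding in the sphere is unique up to homeomorphism.

\begin{definition}\label{def:draw}
A word $u_1\dots u_N$ in the vertices of $\Gamma$ is \emph{drawable} if some planar multigraph is the edge-disjoint union of
\begin{enumerate}
\item pairwise vertex-disjoint trees $B_u$, $u\in V(\Gamma)$;
\item one \emph{linking edge} between $B_u$ and $B_{u'}$ for each edge $uu'$ of $\Gamma$;
\item a path $w_1\dots w_N$, with distinct vertices, such that $w_i\in B_{u_i}$ for all $i$.
\end{enumerate}
\end{definition}

To prove drawability it suffices to give connected sets in place of the trees and to ignore edge-disjointness, since we can take spanning trees and double edges. Repeating a letter preserves drawability: insert a new path vertex next to $w_i$ and attach it to the same tree. Contracting the trees gives the embedding of $\Gamma$, with each edge of the path in a closed triangle. In particular, consecutive letters of a drawable word are equal or adjacent in $\Gamma$.

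A \emph{code} $\Pi$ consists of a finite alphabet $\Sigma$ and maps $\pi_1,\dots,\pi_k\colon\Sigma\to V(\Gamma)$, $k\ge1$, called \emph{layers}. A word over $\Sigma$ is \emph{admissible} if its image under every layer is drawable. The code is \emph{complete} if for all disjoint $D_1,D_2\subseteq\Sigma$ there are $m\in[k]$ and distinct vertices $u_1,u_2$ with $\pi_m^{-1}(u_1)=D_1$ and $\pi_m^{-1}(u_2)=D_2$.

We now associate a polytope with each code. Let $H$ be the graph on $V(\Gamma)\cup E(\Gamma)$ in which each edge of $\Gamma$ is adjacent to its two ends. Consider tuples $(\mu,S,D,\rho,h)$, where $\mu\in[k]$, $S$ is an independent set of $H$, $D\subseteq\Sigma$, and $\rho,h\in\{0,1\}$. Put
\[
T=\{\sigma\in\Sigma\mid \pi_\mu(\sigma)\in S\},\qquad
\rho D=\begin{cases}D,&\rho=1,\\ \emptyset,&\rho=0.\end{cases}
\]
The tuple is a \emph{state} if
\begin{equation}\label{eq:state}
(D,\rho,h)=(\emptyset,0,0)\qquad\text{or}\qquad T=\rho D.
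\end{equation}
The vertices of the \emph{synchronization polytope} $\Sync(\Pi)$ are the states, written in the coordinates
\begin{align}
&\chi(\mu=m),\quad \xi_{m,v}=\chi(\mu=m,\ v\in S) &&(m\in[k],\ v\in V(H)),\label{eq:c1}\\
&\chi(D=D'),\quad \rho,\quad h,\quad \chi(\sigma\in\rho D) &&(D'\subseteq\Sigma,\ \sigma\in\Sigma).\label{eq:c2}
\end{align}

In any host, each layer produces a copy of $\Gamma$ as a minor, and the coordinate $h$ produces a connected set that meets all these copies. The purpose of $D$ and $\rho$ is to make the copies meet this set at the same vertices.

\begin{proposition}\label{prop:sound}
Let $\Pi$ be complete, and let $\Sync(\Pi)$ be combinatorially equivalent to a face of $\Stable(G)$ with $G$ planar. Then for any distinct $s,t\in\Sigma$ there is an admissible word beginning with $s$ and ending with $t$.
\end{proposition}
\begin{proof}
Let $\psi$ be the equivalence. For each edge $ww'$ of $G$, add a vertex adjacent to $w$ and $w'$, and give it the slack coordinate $1-x_w-x_{w'}$. The graph stays planar and the face stays a face. So we may assume that every edge of $G$ lies in a \emph{tight} triangle, one whose coordinates sum to $1$ on the face.

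Write $x_m(S)=(m,S,\emptyset,0,0)$ and
\[
R_{m,v}=C\bigl(\psi(x_m(\emptyset)),\ \psi(x_m(\{v\}))\bigr),\qquad v\in V(H).
\]
Call a state $x$ \emph{free} if $T=\rho D$ and $h=0$. Changing $h$ to $1$ then gives a state $x^+$. The vector $x^+-x$ is the same for all free states. By Property~\ref{pr:par}, so is $\psi(x^+)-\psi(x)$; let $W$ be its support. Vertices of a 0/1-polytope that differ in one coordinate are adjacent. Hence, by Property~\ref{pr:cube}, $W$ and all $R_{m,v}$ are nonempty and connected in $G$.

\textbf{I.} \emph{For $v\ne v'$, the sets $R_{m,v}$ and $R_{m,v'}$ intersect if and only if $vv'\in E(H)$. The sets $R_{m,v}$ and $W$ intersect if and only if $v\in\pi_m(\Sigma)$.}

Let $R,R'$ be the two sets. Fix all coordinates of $x_m(\emptyset)$ except the two corresponding ones: $\xi_{m,v},\xi_{m,v'}$ or $\xi_{m,v},h$. This gives a face, which is a triangle when the stated condition holds and a square otherwise. For a square, Property~\ref{pr:par} shows that the two changes of $\psi$ add up, so no 0/1-coordinate takes part in both. For a triangle, the symmetric difference of $R$ and $R'$ is connected by Property~\ref{pr:cube}. If $R$ and $R'$ were disjoint, some edge would join them. Each of them contains an even number of vertices of a tight triangle through this edge, so its third vertex would lie in both, a contradiction.

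\textbf{II.} \emph{Each $w\in W$ either lies in no set $R_{m,v}$, or has a label $\sigma\in\Sigma$ such that, for all $m$ and $v$,}
\[
w\in R_{m,v}\iff v=\pi_m(\sigma).
\]

The difference $\psi(x^+)_w-\psi(x)_w$ is the same number $\pm1$ for all free $x$. So $\psi(x)_w$ has the same value on all free states. Let $g(x)$ be whichever of $\psi(x)_w$ and $1-\psi(x)_w$ vanishes on them. Since $x_m(\emptyset)$ is free, $w\in R_{m,v}$ means that $g(x_m(\{v\}))=1$.

The coordinates~\eqref{eq:c1} depend only on $(\mu,S)$, and the coordinates~\eqref{eq:c2} only on $(D,\rho,h)$. If $(m,S)$ and $(m',S')$ give the same set $T$, we therefore have the vector equality
\[
x_m(S)+(m',S',T,1,0)=x_{m'}(S')+(m,S,T,1,0).
\]
The second term on each side is a free state. By Property~\ref{pr:par}, $g(x_m(S))$ depends only on $T$; denote it by $\nu(T)$. Distinct vertices $u_1,u_2$ of $\Gamma$ are non-adjacent in $H$, and
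\[
x_m(\{u_1\})+x_m(\{u_2\})=x_m(\emptyset)+x_m(\{u_1,u_2\}).
\]
As the code is complete, $\nu$ is defined on all subsets of $\Sigma$, and by Property~\ref{pr:par} it is additive. An additive 0/1-valued function is either zero or of the form $\chi(\sigma\in T)$. This proves II.

\textbf{III.} By completeness, $\{s\}=\pi_m^{-1}(u)$ for some $m$ and $u$. By I and II, $W$ contains a vertex labelled $s$, and likewise a vertex labelled $t$. Join them by a path inside $W$, and let $w_1,\dots,w_N$ be its labelled vertices in order. We claim that their labels form an admissible word.

Fix $m$. The sets $R_{m,u}$, $u\in V(\Gamma)$, are connected and disjoint. For each edge $e=uu'$ of $\Gamma$, take a shortest path inside $R_{m,e}$ from $R_{m,u}$ to $R_{m,u'}$. By I, these paths avoid each other and $W$, and their inner vertices avoid the sets $R_{m,u''}$ for all $u''\in V(\Gamma)$. By II, the unlabelled vertices of $W$ avoid these sets too. Suppressing the inner vertices of these paths and the unlabelled vertices of the path in $W$ gives a graph as in Definition~\ref{def:draw}.
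\end{proof}

\begin{proposition}\label{prop:compl}
If some admissible word $\sigma_1\dots\sigma_N$, $N\ge2$, contains every letter of $\Sigma$, then $\Sync(\Pi)$ has a planar host.
\end{proposition}
\begin{proof}
We construct a network for Lemma~\ref{lem:net}. Since $\chi(\sigma\in T)=\sum_m\xi_{m,\pi_m(\sigma)}$, the function
\begin{equation}\label{eq:f}
f_\sigma=\chi(\sigma\in T)-\chi(\sigma\in\rho D)
\end{equation}
is affine. By~\eqref{eq:state}, it takes only the values $0$ and $1$, and
\begin{equation}\label{eq:f1}
f_\sigma=1\ \Longrightarrow\ (D,\rho,h)=(\emptyset,0,0).
\end{equation}
We repeatedly use the following rule. If $\varphi$ is a signal and $f$ is a 0/1-valued affine function such that $\varphi$ is constant on $\{f=1\}$, then $(\varphi,f)$ is a signal.

\textbf{I. The inner part.} Take the grid graph with nodes $(i,j)$, $i\in[N]$, $-3\le j\le3$. Join $(1,j)$ to $(1,-j)$, $j=1,2,3$, by three nested arcs on the left. In column $i$, with $\sigma=\sigma_i$, place the signals
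\[
\begin{array}{c|c|c|c}
j=0& j=\pm1& j=\pm2& j=\pm3\\ \hline
(h,\ f_\sigma)&(D,\ f_\sigma)&(\rho,\ \chi(\sigma\in D),\ f_\sigma)&(\mu,\ \chi(\sigma\in T))
\end{array}
\]
The pair $(\rho,\chi(\sigma\in D))$ is a signal because both entries and their product are affine. So the first three maps are signals by~\eqref{eq:f1} and the rule. The fourth is a signal because
\begin{equation}\label{eq:port}
\chi(\mu=m)\,\chi(\sigma\in T)=\xi_{m,\pi_m(\sigma)}.
\end{equation}
Horizontal edges and the three arcs carry the first component of the signals at their ends. Going outwards from row $0$, the vertical edges carry $f_\sigma$, then $(\chi(\sigma\in D),f_\sigma)$, then $\chi(\sigma\in T)$. The last is a function of the signal in row $\pm2$ by~\eqref{eq:f}. We call the nodes $(i,\pm3)$ \emph{ports}.

\textbf{II. The outer part.} For each layer $m$, take a plane graph as in Definition~\ref{def:draw} for the word $\pi_m(\sigma_1)\dots\pi_m(\sigma_N)$. Slit the plane along the path, delete the path edges, and insert the inner part into the slit. The vertex $w_i$ becomes the two ports $(i,\pm3)$, and each remaining edge at $w_i$ is attached to the port on its side. Superimpose these $k$ drawings in general position, with one common inner part. Only edges from different layers cross.

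In layer $m$, give the signal $(\mu,\xi_{m,u})$ to all vertices of $B_u$ other than ports, and let all edges of $B_u$ carry it. At a port this is legitimate by~\eqref{eq:port}. Subdivide the linking edge of $e=uu'$ by two nodes with the signals
\begin{equation}\label{eq:link}
(\mu,\xi_{m,u},\xi_{m,e}),\qquad(\mu,\xi_{m,e},\xi_{m,u'}).
\end{equation}
Its three parts carry $(\mu,\xi_{m,u})$, $(\mu,\xi_{m,e})$ and $(\mu,\xi_{m,u'})$. Finally, wherever edges carrying $(\mu,\xi_{m,v})$ and $(\mu,\xi_{m',v'})$ cross, insert a node with the signal $(\mu,\xi_{m,v},\xi_{m',v'})$. All these maps are signals by the rule, since the two $\xi$-coordinates in a triple are never both $1$. The network is now planar. As every letter occurs in the word, each of the coordinates~\eqref{eq:c1} and~\eqref{eq:c2} is a function of the signal at some node.

\textbf{III. The solutions.} Take a solution. Each of $h,D,\rho,\mu$ is carried along a connected subnetwork, so it has a single value. The five middle nodes of column $i$ give $f_{\sigma_i}$ a common value $b_i$. Hence both ports of this column have the value
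\[
\bigl(\mu,\ b_i+\chi(\sigma_i\in\rho D)\bigr).
\]
It follows that each $\xi_{m,v}$ has a single value throughout the network, although the trees have been cut by the slit. This value is $0$ for $m\ne\mu$. By~\eqref{eq:link}, the set $S=\{v\mid\xi_{\mu,v}=1\}$ is independent in $H$. For the corresponding set $T$, equality~\eqref{eq:port} gives
\[
\chi(\sigma_i\in T)=b_i+\chi(\sigma_i\in\rho D),\qquad i\in[N].
\]
If some $b_i=1$, then~\eqref{eq:f1}, applied at the nodes of column $i$, gives $(D,\rho,h)=(\emptyset,0,0)$. Otherwise $T=\rho D$, because every letter occurs. So $(\mu,S,D,\rho,h)$ is a state, and the given solution comes from it.
\end{proof}

The polytope depends only on the code, whereas admissible words can be very long. This leads to the main result.

\begin{theorem}\label{thm:main}
From a polynomial equation with integer coefficients one can compute a finite list of 0/1-polytopes with the following properties.
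\begin{enumerate}
\item If the equation has an integer solution, then some polytope in the list has a planar host.
\item If it has none, then no polytope in the list is combinatorially equivalent to a face of $\Stable(G)$ with $G$ planar.
\end{enumerate}
Hence it is undecidable whether a 0/1-polytope, given by its vertices, is affinely equivalent to a face of $\Stable(G)$ for some planar $G$. The same is true for combinatorial equivalence.
\end{theorem}

The last two assertions follow from 1 and 2 by Matiyasevich's theorem~\cite{Mat}: no algorithm decides whether a polynomial equation with integer coefficients has an integer solution.

\begin{corollary}
\begin{enumerate}
\item Both problems remain undecidable for polytopes that are given as faces of independent set polytopes of arbitrary graphs.
\item Both remain undecidable if the polytopes $\Stable(G)$ with $G$ planar are replaced by the polytopes $\Pack(A)$, or by the polytopes $\Part(A)$, where the row--column incidence graph of $A$ is planar.
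\item There is no computable function $b$ such that every $d$-dimensional polytope with a planar host has one with at most $b(d)$ vertices.
\end{enumerate}
\end{corollary}
\begin{proof}
1. By Proposition~\ref{prop:all}, we can find such a representation for each polytope in the list that has one, and discard the others.

2. The three families have the same faces up to affine equivalence. Slack variables turn $\Stable(G)$ into a polytope $\Part(A)$~\cite{Mak16}, and this preserves planarity. Next, $\Part(A)$ is a face of $\Pack(A)$. Finally, Lemma~\ref{lem:net} applies to $\Pack(A)$ and the incidence graph of $A$. The signal of a column is its variable, the signal of a row is the tuple of its variables, and each edge carries the variable of its column.

3. Otherwise, a search through all planar graphs with at most $b(d)$ vertices would decide whether a planar host exists.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

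We first bring the equation to a form in which every condition says that a $2\times2$ determinant equals $1$.

\begin{lemma}\label{lem:arith}
From a polynomial equation with integer coefficients one can compute a system
\begin{equation}\label{eq:sys}
x_0=y_0=1,\qquad y_l=x_iy_j+1\quad\text{for }(i,j,l)\in\mathcal E,
\end{equation}
in unknowns $x,y\in\Z^{\{0,\dots,n\}}$, which has a positive solution if the equation has an integer solution, and has no integer solution otherwise.
\end{lemma}
\begin{proof}
Replace each unknown by a difference of two unknowns, so that a solvable equation has a positive solution. Move terms so that both sides have nonnegative coefficients, and add $1$ to both. Naming the subterms gives equations $c=a+b$ and $c=ab$, together with a constant $z_0=1$.

We remove addition by J.~Robinson's identity~\cite{Rob}. Put $U=2a$, $V=2b+1$ and $Z=2c+1$. Since $Z\ne0$, the equation $c=a+b$ is equivalent over $\Z$ to
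\[
(UZ+1)(VZ+1)=Z^2(UV+1)+1.
\]
This involves only products and the operation $a\mapsto az_0+1$. An equation $c=ab$ can be replaced by $c'=ab+1$ and $c'=cz_0+1$, with a new unknown $c'$. So all equations take the form $z_l=z_iz_j+1$.

Now use two copies $x,y$ of $z$ and write $y_l=x_iy_j+1$. Enforce $x_i=y_i$ by the equations $y_{i'}=x_iy_0+1$ and $y_{i'}=x_0y_i+1$, with a new index $i'$; the unknown $x_{i'}$ is unconstrained. At every step, positive solutions extend to positive solutions.
\end{proof}

For $e=(i,j,l)\in\mathcal E$, put $p_e(x)=(x_0,x_i)$ and $q_e(y)=(y_j,y_l)$. When $x_0=1$, equation $e$ reads
\begin{equation}\label{eq:det}
\det\bigl(p_e(x),q_e(y)\bigr)=1.
\end{equation}
We express it by drawability. For this we use the classical correspondence between curves on a torus and on a sphere with four marked points; see~\cite[Section~2.2]{FM}.

For $a,b$ in $\Z$ or in $\Z_8$, write $a\preceq b$ if $a=b$, or if $a$ is even and $b=a\pm1$. Call two vectors \emph{close} if they are comparable in the coordinatewise order. Integer vectors are the centres of the cells of the cubical grid whose vertices are the even vectors. Two of them are close when one cell is a face of the other. Joining the close points of $\Z^2$ gives a triangulation of the plane.

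Let $\kappa$ be the quotient map of $\R^2$ by the transformations $c\mapsto\pm c+4z$, $z\in\Z^2$. The quotient is a sphere made of two squares glued along their boundaries, and the triangulation descends to $\Gamma$. The poles are the centres of the squares. The cycle consists of the midpoints of the four sides and the four \emph{corners}, which are the images of $2\Z^2$. The torus $\R^2/4\Z^2$ is the double cover of this sphere branched at the corners.

A \emph{route to} $p\in\Z^2\setminus\{0\}$ is a sequence in $\Z^2$ from $0$ to $2p$ in which consecutive terms are close and no intermediate term lies in $2\Z^2$.

\begin{property}\label{pr:lift}
A route is determined, up to a global sign, by its image under $\kappa$.
\end{property}

Indeed, the first step is determined up to sign. Each later step starts at a point outside $2\Z^2$, and $\kappa$ is injective on the set of points close to such a point.

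For a positive integer vector $x$, let $L(x)$ be the sequence of centres of the relatively open grid cells met by the segment from $0$ to $2x$, in order. Its consecutive terms are close.

\begin{lemma}\label{lem:det}
Let $p,q\in\Z^2$, with $\det(p,q)$ odd.
\begin{enumerate}
\item Suppose that a drawable word contains, as blocks of consecutive letters, the reversed image of a route to $p$ and then the image of a route to $q$. The blocks may share the one position that corresponds to $0$. Then $\det(p,q)=\pm1$.
\item If $p,q$ are positive and $\det(p,q)=1$, then the image of $L(p)$ reversed, followed by $L(q)$, is drawable. Here the common term $0$ is written once.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Draw the graph of Definition~\ref{def:draw} on a sphere and contract the trees of the four corners to points. Since the determinant is odd, the corners $\kappa(0)$, $\kappa(2p)$ and $\kappa(2q)$ are distinct. The two blocks thus give simple arcs from $\kappa(0)$ to $\kappa(2p)$ and to $\kappa(2q)$. They have no corner in their interiors and meet only at $\kappa(0)$. In the double cover branched at the corners, their preimages are simple closed curves with exactly one common point. The algebraic intersection number of these curves is $0$ or $\pm1$.

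Now contract the other trees. This can be done by a homotopy inside discs that avoid the corners, so the homology classes of the two curves do not change. Identify the resulting embedding of $\Gamma$ with the standard one. Every edge of the first arc lies in a closed triangle, so a lift of this arc to $\R^2$ starting at $0$ follows a route. By Property~\ref{pr:lift}, it ends at $\pm2p$. The first closed curve therefore lifts to a path between $-2p$ and $2p$, and its class in $H_1(\R^2/4\Z^2)\cong\Z^2$ is $\pm p$. Likewise the second has class $\pm q$. Their intersection number is $\pm\det(p,q)$, which is odd.

2. The images of the segments $[0,2p]$ and $[0,2q]$ form a simple arc. Indeed, the unimodular map taking $p,q$ to the standard basis descends to a homeomorphism of the sphere, which takes these images to two sides of a square. Mark a vertex on the arc at each corner, at each crossing with a side, and in the middle of each chord that the arc makes in a square. This gives the path.

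For a corner $u$, let $B_u$ be the corner itself. For the midpoint $u$ of a side, let $B_u$ be the path along this side through $u$ and all its crossing points. The chords cut each square into convex regions. Put a vertex in each region. Join it to the middles of the chords on the boundary of the region, and to all vertices of the boundary of the square that belong to the region. These new vertices and the middles of the chords form a connected set, which we assign to the pole of that square. Together with the edges along the sides, this gives a planar graph that has all the required linking edges.
\end{proof}

Two further kinds of words are needed for auxiliary layers.

\begin{lemma}\label{lem:aux}
Every word in the three vertices of a triangle of $\Gamma$ is drawable. A word in the two poles and one fixed midpoint of a side is drawable if and only if the two different poles never stand next to each other.
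\end{lemma}
\begin{proof}
The condition in the second statement is necessary because the poles are non-adjacent. For the constructions, let $c$ be an interior point of the triangle in the first case, and a corner adjacent to the midpoint in the second. Stretch the three vertices into segments directed towards $c$ that stop just short of it. In the second case these segments follow edges of $\Gamma$. In a small disc around $c$, place the vertices $w_i$ on the appropriate segments at strictly decreasing distances from $c$. Join consecutive ones along their segment, or inside the sector between their two segments, by an arc on which the distance from $c$ decreases. No crossings arise.
\end{proof}

\textbf{The list of polytopes.} Let $(\bar x,\bar y)$ be a solution of~\eqref{eq:sys} modulo $4$. We define an alphabet $\Sigma$ whose letters are vectors $c\in\Z_8^{\{0,\dots,n\}}$, marked as left or right.
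\begin{itemize}
\item The \emph{left} letters are $0$, $s=2\bar x$, and all $c$ with $c_0=1$.
\item The \emph{right} letters are $0$, $t=2\bar y$, and all $c$ with $c_0=1$ such that $q_e(c)$ has an odd entry for every $e\in\mathcal E$.
\end{itemize}
Left and right letters are regarded as different, except that the two zero vectors are a single letter $o$. Two letters are \emph{compatible} if they are close and are both left or both right. The code has three kinds of layers.
\begin{enumerate}
\item For each $e\in\mathcal E$, a layer sends each left letter $c$ to $\kappa(p_e(c))$ and each right letter $c$ to $\kappa(q_e(c))$. This is well defined, because $\kappa$ depends only on residues modulo $4$.
\item For each incompatible pair, a layer sends its two letters to the two poles, and all other letters to a fixed midpoint of a side.
\item Every map from $\Sigma$ to the vertices of a fixed triangle of $\Gamma$ is a layer.
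\end{enumerate}
For $\{s,t\}\subseteq\Sigma'\subseteq\Sigma$, let $\Pi(\bar x,\bar y,\Sigma')$ be the restriction of this code to $\Sigma'$. It is complete because of the layers of the third kind. The list consists of the polytopes $\Sync(\Pi(\bar x,\bar y,\Sigma'))$ for all choices of $\bar x$, $\bar y$ and $\Sigma'$. It is finite and computable.

\textbf{Assertion 1.} Suppose that the equation is solvable. Let $(x,y)$ be a positive solution of~\eqref{eq:sys}, and let $(\bar x,\bar y)$ be its residue modulo $4$. Modulo $8$, write $L(x)$ in reverse order in left letters, and continue from $o$ with $L(y)$ in right letters. This is a word over $\Sigma$ from $s$ to $t$. Indeed, the intermediate terms of $L(x)$ and $L(y)$ have $c_0=1$, since $x_0=y_0=1$. Also, $q_e(y)$ is primitive by~\eqref{eq:det}, so the open segment from $0$ to $2q_e(y)$ avoids $2\Z^2$.

The maps $p_e$ and $q_e$ take $L(x)$ and $L(y)$ to $L(p_e(x))$ and $L(q_e(y))$, with some terms repeated. By Lemma~\ref{lem:det}, the image of the word in each layer of the first kind is drawable. Consecutive letters are compatible, so Lemma~\ref{lem:aux} covers the other layers. Let $\Sigma'$ be the set of letters that occur in the word. By Proposition~\ref{prop:compl}, $\Sync(\Pi(\bar x,\bar y,\Sigma'))$ has a planar host.

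\textbf{Assertion 2.} Suppose that a polytope in the list is combinatorially equivalent to a face of $\Stable(G)$ with $G$ planar. Proposition~\ref{prop:sound} gives an admissible word from $s$ to $t$. By the layers of the second kind, its consecutive letters are compatible. So the word contains $o$, all letters before the first $o$ are left, and all letters after the last $o$ are right.

Read backwards from the first $o$ to the nearest $s$. Lift this sequence to a sequence of integer vectors that starts at $0$ and has consecutive terms close. The lift ends at a vector $2x$ with $x\equiv\bar x\pmod4$. Its zeroth coordinate takes the values $0,1,\dots,1,2$, so $x_0=1$. Reading forwards from the last $o$ to the nearest $t$, we obtain in the same way a vector $y\equiv\bar y\pmod4$ with $y_0=1$.

Let $e\in\mathcal E$. By the choice of the alphabet, $p_e$ and $q_e$ take the two lifted sequences to routes to $p_e(x)$ and $q_e(y)$. The determinant $\det(p_e(x),q_e(y))$ is congruent to $1$ modulo $4$. By Lemma~\ref{lem:det}, applied to the layer of $e$, it equals $\pm1$. Hence it equals $1$. Thus $(x,y)$ is an integer solution of~\eqref{eq:sys}, and by Lemma~\ref{lem:arith} the original equation is solvable. \qed

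\end{document}
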